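# Mean Curvature Flow of an Overfitted Decision Boundary Is Bayes Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Level set classifiers are trained by evolving a decision boundary that initially fits the noise in the labels. We prove that the surface area part of this evolution learns by itself. Start from a radial basis function boundary so narrow that it asymptotically agrees with the nearest neighbor rule, discard the training set, and move the boundary by mean curvature. In every dimension $D\ge2$, and over a polynomially wide range of stopping times, the resulting classifier is Bayes consistent for almost everywhere continuous class densities. With bandwidth equal to the sample spacing and a validated stopping time, it is consistent for every distribution with a density. The proof rests on a deterministic theorem: the flow reduces the ε-entropy of Lipschitz level set functions by a power of the elapsed time, through all singularities. Low entropy makes the influence of each training example small, and small influences force a sharp threshold in favor of the locally more probable class.

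**Keywords:** level set methods, mean curvature flow, nearest neighbor rule, consistency, ε-entropy, sharp thresholds

## 1. Introduction

Level set methods (Osher and Sethian, 1988) were brought to supervised classification by Varshney and Willsky (2010), who proposed to regularize a decision boundary by its surface area and to train it by contour evolution. Their implementation starts from a radial basis function (RBF) interpolant of the labels. They observe that the surface area term straightens this overfitted boundary and improves generalization. Their analysis, however, concerns a global minimizer of empirical risk, which the evolution need not find. It leaves open why straightening a boundary should move it toward the Bayes boundary. The goal of this paper is to answer that question.

We remove the loss term altogether. The $n$ training examples are used once, to draw an RBF boundary with bandwidth $b\le n^{-1/D}$. That boundary then follows the gradient flow of surface area, which is mean curvature flow, for a time $t$. The initial classifier is inconsistent, and for $b\ll n^{-1/D}$ it is asymptotically the nearest neighbor rule. We prove that the evolved classifier is consistent (Theorem 7). For $b=n^{-1/D}$, this holds whenever
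$$n^{-2/D}\ll t\le n^{-(1+\gamma)/D}$$
for some $\gamma>0$. The lower limit is sharp (Theorem 8).

The result cannot be read off from the fact that the flow smooths, because the flow does not take a local majority vote. Suppose that the positive region is a periodic array of cubes separated by very thin negative walls. Every cube shrinks to a point, and the negative class takes all of space. We must show that nothing of this kind develops from random labels, although the boundary passes through many singularities. In one dimension the boundary does not move and the result is false.

The proof has three parts. First, the flow straightens the planar sections of level sets, so the functions it can reach have small ε-entropy. Second, a function from such a class is almost uncorrelated with the noise. Since the flow is monotone in the data, this means that every example has small influence. Third, monotone functions with small influences have sharp thresholds, and symmetry between the labels places the threshold where the two classes are equally probable.

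The closest earlier consistency results concern minimizers. García Trillos and Murray (2017) treat empirical risk penalized by graph total variation. Kontorovich and Weiss (2015) repair the nearest neighbor rule by margin regularization. Curvature flows in learning have been studied from other starting points. Bungert et al. (2024) obtain one from adversarial training at the population level, beginning at a smooth Bayes boundary. Ullrich and Laux (2024) show that median filters on point clouds approximate the flow. We know of no published consistency theorem for the evolution of a noisy boundary.

A related question in statistical physics is whether a small initial bias decides the outcome of coarsening. For zero-temperature Glauber dynamics this is known for large bias (Fontes et al., 2002), and for a given bias in high dimension (Morris, 2011). Gheissari and Sly (2026) record the case of arbitrarily small bias as open. Hairer et al. (2023) study the Allen–Cahn equation with random data, in a regime where linear averaging precedes the formation of interfaces.

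Several of our ideas have precedents. De Lellis and Golse (2005) and Ancona et al. (2016) estimate the ε-entropy of first-order nonlinear evolutions. The link between influences and thresholds comes from Kahn et al. (1988) and Talagrand (1994), and Mossel et al. (2014) apply it to majority dynamics. Bollobás and Riordan (2006) discretize a Poisson process on a torus in order to use it.

Section 2 defines the classifier. Section 3 bounds the ε-entropy of the flow and derives consistency. Section 4 treats more than two classes, and Section 5 concludes.

## 2. Binary Classification by Contour Evolution

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)\in\mathbb R^D\times\{-1,+1\}$, with $D\ge2$. We assume that $X$ has a density $f=f_++f_-$, where $\Pr[X\in A,Y=\pm1]=\int_Af_\pm$. Write $R(\hat y)$ for the probability of error of a classifier $\hat y$, and $R^*$ for that of the Bayes rule $\hat y^*=\operatorname{sign}(f_+-f_-)$. Then
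$$E\,R(\hat y)-R^*=\int|f_+(x)-f_-(x)|\,\Pr[\hat y(x)\ne\hat y^*(x)]\,dx. \tag{1}$$

Let $h=n^{-1/D}$ be the sample spacing. For a bandwidth $0<b\le h$, the initial level set function is
$$\varphi_n(x)=\frac b2\log\frac{g^+(x)}{g^-(x)},\qquad g^\pm(x)=\sum_{i:\,y_i=\pm1}e^{-|x-x_i|/b}.$$
If one class is absent from the sample, we predict the other everywhere. The function $\varphi_n$ is 1-Lipschitz and has the sign of $\sum_iy_ie^{-|x-x_i|/b}$. As $b\to0$, it tends to half the difference of the distances to the two classes, a Lipschitz representation of the nearest neighbor rule (see von Luxburg and Bousquet, 2004).

Gradient descent on the surface area of the level sets is the equation
$$\partial_tu=\operatorname{tr}\big[(I-\nu\nu^T)\nabla^2u\big],\qquad \nu=\nabla u/|\nabla u|. \tag{2}$$
It is understood in the viscosity sense. Where a test function has zero gradient, the defining inequality is required for some unit vector $\nu$. For Lipschitz initial data $\varphi$ there is a unique uniformly continuous solution, which we denote by $S_t\varphi$. The classifier is
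$$\hat y_{n,t}(x)=\operatorname{sign}\big(S_t\varphi_n(x)\big),$$
with ties broken arbitrarily.

We use the following standard facts (Evans and Spruck, 1991; Chen et al., 1991; Giga et al., 1991).

**(F1)** The operators $S_t$ form an order-preserving semigroup. They commute with translations and satisfy $S_t[\varphi(r\,\cdot)](x)=S_{r^2t}\varphi(rx)$.

**(F2)** For Lipschitz $\chi:\mathbb R\to\mathbb R$, we have $S_t(\chi\circ\varphi)=\chi\circ S_t\varphi$. Together with (F1), this shows that $S_t$ does not increase uniform distances, and that it preserves bounds, periods and Lipschitz bounds.

**(F3)** The solution starting from $|x|$ is $\sqrt{|x|^2+2(D-1)t}$. Hence $\|S_t\varphi-\varphi\|_\infty\le\sqrt{2Dt}$ for 1-Lipschitz $\varphi$.

**(F4)** For smooth periodic $\varphi$ and $\rho>0$, the equation
$$\partial_tu=\Delta u-\frac{\nabla^2u(\nabla u,\nabla u)}{\rho^2+|\nabla u|^2},\qquad u(\cdot,0)=\varphi, \tag{3}$$
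has a smooth periodic solution (see also Ecker and Huisken, 1989). It obeys the bounds on $\varphi$ and $|\nabla\varphi|$. As $\rho\to0$, it converges to $S_t\varphi$ uniformly on bounded time intervals.

## 3. Complexity and Consistency Analysis

We first bound the ε-entropy of the flow and convert the bound into a threshold inequality. We then localize the flow, treat constant class densities, and deduce consistency. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $D$ unless stated otherwise.

### 3.1 ε-Entropy

For a set $\mathcal F$ of functions, let $H_\varepsilon(\mathcal F)$ be the logarithm of the least number of sets of uniform diameter at most $\varepsilon$ that cover it. Let $\mathcal F_L$ be the set of 1-Lipschitz functions on the torus $\mathbb T_L=\mathbb R^D/L\mathbb Z^D$ with $|\varphi|\le L$. Its ε-entropy is of order $(L/\varepsilon)^D$.

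**Theorem 1** *If $D\ge2$ and $0<\varepsilon^2\le t\le L^2$, then*
$$H_\varepsilon(S_t\mathcal F_L)\le C\Big(\frac L\varepsilon\Big)^D\Big(\frac{\varepsilon^2}t\Big)^{1/11}.$$

The proof needs two lemmas. For smooth $u$, define $\kappa(u)=|\nabla^2u(\tau,\tau)|$, where $\tau$ is a unit vector orthogonal to $\nabla u$ in the plane of the first two coordinates. Set $\kappa(u)=0$ where $\partial_1u=\partial_2u=0$. On a slice parallel to that plane, $\kappa(u)$ is the absolute curvature of the level curve times the length of the planar gradient.

**Lemma 2** *A solution of (3) with smooth initial data in $\mathcal F_L$ satisfies $\int_0^\infty\int_{\mathbb T_L}\kappa(u)^2\,dx\,dt\le L^D$.*

**Proof** Let $\nu=\nabla u/|\nabla u|$, or any unit vector where $\nabla u=0$. Put
$$m=\nabla^2u(\nu,\nu),\qquad k=\Delta u-m,\qquad s=\frac{\rho^2}{\rho^2+|\nabla u|^2}\in(0,1].$$
Then $\partial_tu=k+sm$ and $|\nabla^2u|^2\ge\kappa(u)^2+m^2$. On the torus, $\int|\nabla^2u|^2=\int(\Delta u)^2$. Therefore
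$$\begin{aligned}-\frac d{dt}\int|\nabla u|^2&=\int2(k+m)(k+sm)+|\nabla^2u|^2-(k+m)^2\\&\ge\int(k+sm)^2+(2s-s^2)m^2+\kappa(u)^2\ \ge\ \int\kappa(u)^2.\end{aligned}$$
Integrate in time. ■

**Lemma 3** *Let $\ell\ge2$, $Q=[0,\ell]^2$ and $c_0=1/100$. Let $\mathcal C$ be the set of smooth 1-Lipschitz functions $v$ on $Q$ with $0\le v(0)<1$ and $\int_Q\kappa(v)\le c_0\ell^{-2}$. Then $H_4(\mathcal C)\le C\ell\log\ell$.*

**Proof** By Sard's theorem, for almost every $s$ the set $\{v=s\}$ is a finite disjoint union of smooth closed curves and smooth arcs that meet $\partial Q$ transversally at their ends. Let $N(s)$ be the number of arcs, and let $K(s)$ be the total absolute curvature of the level set. The coarea formula, on $Q$ and on $\partial Q$, gives
$$\int K(s)\,ds\le c_0\ell^{-2},\qquad\int N(s)\,ds\le2\ell.$$
For each integer $|j|\le2\ell$, Markov's inequality provides such a level $s_j\in[j,j+1]$ with $K(s_j)\le3c_0\ell^{-2}$ and $N(s_j)\le3\int_j^{j+1}N$. These levels contain no closed curves, since a closed curve has total curvature at least $2\pi$. Together they contain at most $6\ell$ arcs.

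Consider one arc, of total curvature $k$. Its tangent is parallel to its chord at some point, so it is within angle $k$ of the chord everywhere. The arc is therefore a graph over the chord with slope at most $2k$. The area between the two is at most $4\ell^2k$.

Up to a null set, the indicator of $\{v>s_j\}$ is the sum modulo two of a constant and, for each arc, the indicator of one of its sides. Replace each arc by its chord. Then move the endpoints to a fixed grid on $\partial Q$ that includes the corners, has spacing at most $c_0\ell^{-2}$, and has at most $C\ell^3$ points. Moving one endpoint changes an area of at most $c_0/\ell$. We obtain a polygonal set $P_j$ with
$$|P_j\,\triangle\,\{v>s_j\}|\le12c_0+12c_0<\pi/8.$$
The list $(P_j)$ is specified by one bit per level and at most $6\ell$ grid chords, each tagged with its level. There are at most $\exp(C\ell\log\ell)$ such lists.

Suppose that $v$ and $v'$ have the same list and that $v(x)-v'(x)>4$. The interval $(v'(x)+1,v(x)-1)$ contains some $[j,j+1]$. All points of $Q$ within distance one of $x$ then lie in $\{v>s_j\}\setminus\{v'>s_j'\}$. These points have area at least $\pi/4$, a contradiction. ■

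**Proof of Theorem 1** By (F1) and (F2), we may rescale so that $\varepsilon$ is a constant $A=A(D)\ge32$, fixed below. Then $t\ge2^{10}$, and we must prove the bound $CL^Dt^{-1/11}$.

We first cover the set $\mathcal G$ of smooth $u\in\mathcal F_L$ with $\int\kappa(u)\le L^Dt^{-1/2}$. Divide the torus into congruent boxes $Q\times Q'$. Here $Q$ is a square of side $\ell\in[t^{1/10},2t^{1/10}]$ in the first two coordinates, and $Q'$ is a cube of side between 1 and 2 in the others. There are at most $L^D\ell^{-2}$ boxes.

Call a box good if the integral of $\kappa(u)$ over it is at most $c_0\ell^{-2}$. At most $CL^Dt^{-1/2}\ell^2$ boxes are bad. In each box choose a slice $Q\times\{z\}$. In a good box, choose it so that $\int_Q\kappa(u)\le c_0\ell^{-2}$.

For each box, record whether it is good, and record the integer part of $u$ at the corner of its slice. These integers differ by at most $C\ell$ between adjacent boxes. They therefore contribute entropy $\log(CL)$ for the first box and $C\log\ell$ for each further box.

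Subtract the recorded integer from the slice. In a good box, record which covering set of Lemma 3 contains the result. In a bad box, record its integer parts on a unit grid, which contributes $C\ell^2\log\ell$. Two functions with the same record differ by at most a constant $A_0(D)$. Thus
$$H_{A_0}(\mathcal G)\le CL^D\big(\ell^{-1}+\ell^4t^{-1/2}\big)\log\ell+\log(CL)\le CL^Dt^{-1/11}.$$

Now let $\varphi\in\mathcal F_L$. By mollification and (F4), there is a solution $u$ of (3), with smooth initial data in $\mathcal F_L$, that stays within distance one of $S_s\varphi$ for $0\le s\le t$. By Lemma 2 and the Cauchy–Schwarz inequality, $u(\cdot,s)\in\mathcal G$ for some $s\le t$. Put $j=\lfloor s\rfloor$. By (F3), $S_j\varphi$ is within $1+\sqrt{2D}$ of $\mathcal G$.

Enlarge each covering set of $\mathcal G$ by this amount within $\mathcal F_L$, and take its images under $S_{t-j}$ for $j=0,\dots,\lfloor t\rfloor$. These images cover $S_t\mathcal F_L$. By (F2), their diameters are at most $A=\max\{32,A_0+2+2\sqrt{2D}\}$. The extra entropy $\log(t+1)$ is absorbed because $t\le L^2$. ■

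The exponent $1/11$ is not optimized. We only need some power of $t$.

### 3.2 Rademacher Complexity and Influence

Theorem 1 limits how well an evolved function can correlate with noise. We now apply this limit to the noise that generated the function.

Let $L$ be an integer. Let $\omega=(\omega_{z,j})$ be independent Bernoulli variables, where $z\in(\mathbb Z/L\mathbb Z)^D$ and $j$ ranges over a finite set. Assume that their parameters $p_j$ do not depend on $z$ and lie in $[p,6p]\subset(0,1/2]$. Let $\Phi_\omega:\mathbb T_L\to[0,1]$ be 1-Lipschitz. Assume that translating $\omega$ translates $\Phi_\omega$, and that each variable acts on $\Phi_\omega$ either always increasingly or always decreasingly.

**Lemma 4** *There is $t_0(D)$ such that, for $t_0\le t\le L^2$, the variable $F=S_t\Phi_\omega(0)$ satisfies*
$$\sum_{z,j}|\operatorname{Cov}(F,\omega_{z,j})|\ge c\,\frac{\log t}{\log(1/p)}\operatorname{Var}F.$$

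**Proof** By translation invariance,
$$\operatorname{Cov}(F,\omega_{z,j})=E\Big[L^{-D}\sum_{x\in(\mathbb Z/L\mathbb Z)^D}S_t\Phi_\omega(x)\,(\omega_{x+z,j}-p_j)\Big].$$
Let $\varepsilon\le1$. Replace $S_t\Phi_\omega$ by a fixed $[0,1]$-valued representative of its covering set in Theorem 1. This changes the average by at most $\varepsilon$. Hoeffding's lemma, in the form that bounds the expected maximum over a finite class, gives
$$|\operatorname{Cov}(F,\omega_{z,j})|\le\varepsilon+C\sqrt{\frac{1+H_\varepsilon(S_t\mathcal F_L)}{L^D}}\le\varepsilon+C\varepsilon^{-D/2}t^{-1/22}.$$
Taking $\varepsilon=t^{-1/(11(D+2))}$, we find that every covariance is at most $M=Ct^{-1/(11(D+2))}$ in absolute value.

Write $i=(z,j)$, and let $D_iF$ be the change in $F$ when $\omega_i$ goes from 0 to 1. Put $V=\operatorname{Var}F$, which we may assume positive. The inequality of Falik and Samorodnitsky (2007, Theorem 2.2 and Lemma 3.1, with the logarithmic Sobolev constant of their Section 3.2) states that
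$$V\log\frac V{\sum_i\big(2p_i(1-p_i)E|D_iF|\big)^2}\le Cp\log(1/p)\sum_iE(D_iF)^2.$$
Monotonicity gives $p_i(1-p_i)E|D_iF|=|\operatorname{Cov}(F,\omega_i)|$, and $|D_iF|\le1$. With $J=\sum_i|\operatorname{Cov}(F,\omega_i)|$, we obtain
$$V\log\frac V{4MJ}\le CJ\log(1/p).$$
If $J\ge V/(4\sqrt M)$, the claim is immediate. Otherwise the left side is at least $\frac12V\log(1/M)\ge cV\log t$. ■

### 3.3 Locality

The class densities vary in space, so we must limit the effect of distant examples. Equation (2) has no finite speed of propagation, but the following estimate suffices.

**Lemma 5** *Let $0<\alpha<1$ and $r,t\ge2$. Let $u_0,v_0:\mathbb R^D\to[-1,1]$ be 1-Lipschitz, with $v_0(x)\le u_0(x)$ for $|x|\le r$. Then*
$$S_tv_0(0)\le S_tu_0(0)+C_\alpha\sqrt{t/r^\alpha}.$$

**Proof** Let $u$ and $v$ be the two solutions. Put $g=2/r$ and $\sigma=\sqrt{tg^\alpha}$. We may assume $\sigma\le1$, since otherwise the claim is trivial. Choose an even integer $q$ with $(q-2)/(q-1)\ge\alpha$, and set
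$$w(z)=\frac\sigma q\Big|\frac z\sigma\Big|^q,\qquad\zeta(x)=g\sqrt{1+|x|^2},\qquad\beta=Dg+\frac{8qg^\alpha}\sigma.$$
The function
$$\Psi(x,y,s)=v(x,s)-u(y,s)-w(x-y)-\zeta(x)-\beta s$$
attains its maximum over $x,y\in\mathbb R^D$ and $s\ge0$. At $s=0$ it is at most $\sigma$, because $|z|-w(z)\le\sigma$ and $\zeta(x)\ge2$ for $|x|\ge r$.

Suppose that the maximum is attained with $s>0$. At that point put $p=\nabla w(x-y)$ and
$$M=\|\nabla^2w(x-y)\|=(q-1)|p|^{(q-2)/(q-1)}/\sigma.$$
The parabolic theorem on sums (Crandall et al., 1992, Theorem 8.3) provides matrices $A$ and $B$ such that
$$\xi^TA\xi-\xi'^TB\xi'\le2M|\xi-\xi'|^2\quad\text{for all }\xi,\xi',$$
and the two viscosity inequalities give
$$\beta\le\operatorname{tr}\big[(I-\nu\nu^T)(A+\nabla^2\zeta)\big]-\operatorname{tr}\big[(I-\nu'\nu'^T)B\big].$$
Here $\nu$ and $\nu'$ are unit vectors, directed along $p+\nabla\zeta$ and $p$ when these are nonzero. Since $|\nabla\zeta|\le g$, we have $|\nu-\nu'|\le2\min\{1,g/|p|\}$.

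A rotation in a plane containing $\nu$ and $\nu'$ gives orthonormal bases $(e_j)$ of $\nu^\perp$ and $(e_j')$ of $\nu'^\perp$ with $\sum_j|e_j-e_j'|^2=|\nu-\nu'|^2$. Since $\nabla^2\zeta\le gI$,
$$\beta\le(D-1)g+2M|\nu-\nu'|^2\le(D-1)g+8qg^\alpha/\sigma,$$
a contradiction. Hence $\Psi\le\sigma$ everywhere, and $v(0,t)-u(0,t)\le\sigma+g+\beta t\le C_\alpha\sigma$. ■

### 3.4 Constant Class Densities

Near a fixed point, and in units of the bandwidth, the two classes look like Poisson processes. The next theorem says that the more intense process wins, whatever the level set function is far away.

**Theorem 6** *Fix $\gamma\in(0,1)$ and $\lambda_0\ge1$. Let $t\ge2$, $0<\lambda\le\lambda_0$, $0<a\le1$ and $r=\lceil t^{1+\gamma}\rceil$. Let $\Pi^\pm$ be independent Poisson processes on $Q=[-2r,2r)^D$ with intensities $\lambda(1\pm a)$, and let $G^\pm(x)=\sum_{y\in\Pi^\pm}e^{-|x-y|}$. Outside an event of probability at most*
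$$C\exp\big(-c\,a\,(a\lambda)^{1/D}(\log t)^{1-1/D}\big), \tag{4}$$
*every 1-Lipschitz function $\psi$ on $\mathbb R^D$ with*
$$\psi(x)\ge\frac12\log\frac{G^+(x)}{G^-(x)+1/t}\quad\text{for }|x|\le r \tag{5}$$
*satisfies $S_t\psi(0)>0$. The constants depend only on $D$, $\gamma$ and $\lambda_0$.*

**Proof** In this proof, constants may depend on $D$, $\gamma$ and $\lambda_0$. Put $B=(\log t/(a\lambda))^{1/D}$, so that (4) equals $C\exp(-ca\log t/B)$. We may assume $a\log t\ge C_1B$, where $C_1$ is a large constant chosen last, since otherwise the bound is trivial.

Because $B\ge(\log t/\lambda_0)^{1/D}$, this assumption makes $t$ and $B$ as large as we wish. It also gives
$$\log\log t\le B\le\log t,\qquad a\ge1/\log t,\qquad\lambda\ge(\log t)^{1-D}.$$
Let $\delta=e^{-C_2B}$, where $C_2\ge2$ is fixed in Step 1 independently of $C_1$. For large $C_1$,
$$t^{-\gamma/8}\le\delta\le(\log t)^{-2}.$$
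Put $m=\lceil\delta^{-2}\rceil$ and $\mu=\lambda m^{-D-1}$. Then $\log(1/\mu)\le CB$.

We work with a discrete model. Regard $Q$ as a torus with distance $d$. Its *sites* are the points of $m^{-1}\mathbb Z^D\cap Q$, of which there are at most $t^{3D}$. For each site $z$ and $1\le j\le m$, take two Bernoulli variables $\omega^\pm_{z,j}$. Under $P_\theta$, for $0\le\theta\le1/2$, these are independent with parameters
$$1-e^{-\mu(1\pm\theta)}\in[\mu/4,\,3\mu/2].$$
Define
$$G_\omega^\pm(x)=\frac1t+\sum_{z,j}\omega^\pm_{z,j}e^{-d(x,z)},\qquad\psi_\omega=\frac12\log\frac{G^+_\omega}{G^-_\omega},\qquad U=S_t\psi_\omega(0).$$
The function $\psi_\omega$ is 1-Lipschitz. It increases with $\omega^+$ and decreases with $\omega^-$, so $U$ is stochastically increasing in $\theta$.

*Step 1: a small bias lifts the whole function.* Exchanging the two signs negates $U$, so $P_0[U\ge0]\ge1/2$. Couple $\omega\sim P_0$ and $\omega'\sim P_{a/4}$ monotonically. Each positive variable is switched from 0 to 1 independently, with probability at least $\mu a/8$.

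The probability that no variable is switched within distance $C_3B$ of a given site is at most $\exp(-ca\lambda(C_3B)^D)$. For a suitable constant $C_3$, this is at most $t^{-3D-1}$. Also, $\sum_{z'}e^{-d(z,z')}\le Cm^D$ gives $E\exp G^+_\omega(z)\le C$ at each site.

Take a union bound over the sites, and use that $\log G^+_\omega$ is 1-Lipschitz. With probability at least $1-2/t$,
$$G^+_{\omega'}-G^+_\omega\ge e^{-C_3B-1}\quad\text{and}\quad G^+_\omega\le C\log t\le Ce^B\quad\text{everywhere}.$$
Set $C_2=C_3+2$. On this event, $\psi_{\omega'}\ge\psi_\omega+2\delta$ and $G^+_{\omega'}\ge\delta$ everywhere. By (F1) and (F2),
$$P_{a/4}[U\ge2\delta]\ge\tfrac13,\qquad P_{a/4}\big[\min G^+_\omega\ge\delta\big]\ge1-2/t. \tag{6}$$

*Step 2: further bias makes failure unlikely.* Let $K=\lfloor c_1a\log t/B\rfloor$, with $c_1\le1$ to be chosen. Taking $C_1\ge1/c_1$ ensures $1\le K\le1/\delta$. For $0\le k\le K$, put
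$$\theta_k=\frac a4+\frac{ka}{4K},\qquad s_k=2\delta-\frac{k\delta}K,\qquad\beta_k=P_{\theta_k}[U<s_k].$$
Fix $k<K$. Let $\chi$ be 0 below $s_{k+1}$, 1 above $s_k$, and linear in between. Put $F=\chi(U)$.

The slope of $\chi$ is at most $K/\delta\le m$. Hence $\Phi_\omega(x)=\chi(\psi_\omega(x/m))$ is 1-Lipschitz on $\mathbb T_{4rm}$, and $F=S_{m^2t}\Phi_\omega(0)$. Lemma 4 therefore applies. Let $p_i$ be the parameter of the variable $\omega_i$. Differentiating the product measure and using monotonicity, we get
$$\frac d{d\theta}E_\theta F=\sum_i\frac\mu{p_i}|\operatorname{Cov}_\theta(F,\omega_i)|\ge c\,\frac{\log t}B\operatorname{Var}_\theta F.$$

For $\theta\in[\theta_k,\theta_{k+1}]$, (6) gives
$$\operatorname{Var}_\theta F\ge P_\theta[F=1]\,P_\theta[F=0]\ge\beta_{k+1}/3.$$
On this interval $E_\theta F$ increases by at most $1-E_{\theta_k}F\le\beta_k$. Thus, if $c_1$ is small enough,
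$$\beta_k\ge c\,\frac{a\log t}{KB}\,\beta_{k+1}\ge2\beta_{k+1}.$$
It follows that
$$P_{a/2}[U<\delta]\le2^{-K}. \tag{7}$$

*Step 3: return to the Poisson processes.* Under $P_{a/2}$, the sum $\sum_j\omega^\pm_{z,j}$ is the number of occupied boxes after a Poisson number of balls, with mean $m\mu(1\pm a/2)$, is thrown into $m$ boxes. The number $N_z^\pm$ of points of $\Pi^\pm$ in the cell $z+[0,1/m)^D$ is Poisson with mean $m\mu(1\pm a)$. We can therefore arrange that $N_z^+\ge\sum_j\omega^+_{z,j}$.

For the negative class, mark each ball independently with probability $(1-a)/(1-a/2)$, which is at most $1-a/2$. The number of marked balls has the law of $N_z^-$. While at most $am/2$ balls have been thrown, the next ball finds an empty box with probability at least $1-a/2$. We can thus couple marks and throws so that every marked ball in this period finds an empty box.

This gives $N_z^-\le\sum_j\omega^-_{z,j}$ at all sites, unless some site receives more than $am/2$ balls. Since $am\ge(\log t)^3$, the exception has probability at most $t^{3D}e^{2-am/2}\le1/t$.

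Let $|x|\le r$. Then $d(x,z)\le|x-z|$, with equality whenever $d(x,z)<r$. Sites with $d(x,z)\ge r$ contribute at most $t^{3D+1}e^{-r}\le1/t$ to $G^+_\omega(x)$. When the coupling succeeds, we therefore have
$$G^+(x)\ge e^{-\sqrt D/m}\big(G_\omega^+(x)-2/t\big),\qquad G^-(x)+1/t\le e^{\sqrt D/m}G^-_\omega(x).$$

By (6), (7) and monotonicity, outside an event of probability $2^{-K}+3/t$ the coupling succeeds, $\min G^+_\omega\ge\delta$, and $U\ge\delta$. This probability is bounded by (4). Outside that event, (5) implies
$$\psi(x)\ge\psi_\omega(x)-C\delta^2\ge\psi_\omega(x)-\delta/2\quad\text{for }|x|\le r.$$

Truncate $\psi$ and $\psi_\omega-\delta/2$ to $[-1,1]$, and apply Lemma 5 with $\alpha=(1+\gamma/2)/(1+\gamma)$. Its error term is at most $Ct^{-\gamma/4}\le C\delta^2$. By (F2), the truncation of $S_t\psi(0)$ is at least $\delta/2-C\delta^2$, which is positive. ■

### 3.5 Consistency

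We now return to the training set. The bandwidth $b\le h=n^{-1/D}$ and the stopping time $t$ depend on $n$. Write $T=t/b^2$ for the stopping time in units of the bandwidth.

**Theorem 7** *Let $D\ge2$ and $T\ge2$.*

*(a) Suppose that $f_+$ and $f_-$ are continuous at almost every point. If*
$$nb^D(\log T)^{D-1}\to\infty\qquad\text{and}\qquad t\le b^{1+\gamma}$$
*for some fixed $\gamma\in(0,1)$, then $E\,R(\hat y_{n,t})\to R^*$.*

*(b) Let $b=h$. For arbitrary densities $f_\pm$,*
$$\lim_{T\to\infty}\ \limsup_{n\to\infty}E\,R(\hat y_{n,Th^2})=R^*.$$
*If $f$ is bounded and vanishes outside $[0,1]^D$, the inner limit is at most $R^*+C(\log T)^{-(D-1)/(D+1)}$, where $C$ depends only on $D$ and $\sup f$.*

*(c) Let $b=h$, and choose $\hat t\in\{2^jh^2:1\le j\le n\}$ to minimize the error on an independent validation sample of size $n$. Then $E\,R(\hat y_{n,\hat t})\to R^*$ whenever $X$ has a density.*

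**Proof** By (1), dominated convergence and symmetry between the labels, it suffices to bound $\Pr[S_t\varphi_n(x)\le0]$ at almost every $x$ with $f_+(x)>f_-(x)$. We may assume that $x$ is a Lebesgue point of $f_\pm$ and that the Hardy–Littlewood maximal function $f^*(x)$ is finite. Then
$$Z=\sum_ie^{-|x_i-x|/(4h)}\quad\text{satisfies}\quad EZ\le Cf^*(x). \tag{8}$$

Put $z_i=(x_i-x)/b$ and $\psi(z)=\varphi_n(x+bz)/b$. Then $\psi$ is 1-Lipschitz and $S_t\varphi_n(x)=b\,S_T\psi(0)$. Let $r$ and $Q$ be as in Theorem 6, with $T$ as the time. In part (b), take $\gamma=1/2$.

The cube $x+bQ$ shrinks to $x$. In part (a) its side is at most $8bT^{1+\gamma}\le8b^{\gamma^2}$, and in part (b) $T$ is fixed. Its probability $\pi_n$ thus tends to zero. The total variation distance between the laws $\operatorname{Bin}(n,\pi_n)$ and $\operatorname{Poisson}(n\pi_n)$ is at most $\pi_n$ (Barbour and Hall, 1984). With probability $1-o(1)$, the positive and negative $z_i$ in $Q$ therefore coincide with independent Poisson processes of intensities $nb^Df_\pm(x+bz)$.

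For $|z|\le r$, the examples outside $Q$ contribute to $g^-(x+bz)$ at most
$$\sum_{|z_i|\ge2r}e^{-|z_i|/2}\le e^{-r/2}Z.$$
By (8), this exceeds $1/T$ with probability at most $Cf^*(x)Te^{-T/2}$.

For (a), let $x$ also be a continuity point of $f_\pm$, and fix numbers $f_+(x)>k_+>k_->f_-(x)$. For large $n$, the positive process contains a Poisson process of intensity $nb^Dk_+$. The negative process is contained in an independent one of intensity $nb^Dk_-$. Since $nb^D\le1$, the hypothesis forces $T\to\infty$. Hence (5) holds with probability $1-o(1)$, for
$$\lambda=nb^D\,\frac{k_++k_-}2,\qquad a=\frac{k_+-k_-}{k_++k_-}.$$
Here $a$ is fixed, $\lambda$ is bounded, and $\lambda(\log T)^{D-1}\to\infty$. The bound (4) tends to zero.

For (b), the Lebesgue point property gives $\int_Q|f_\pm(x+bz)-f_\pm(x)|\,dz\to0$. The two processes therefore converge in total variation to those of Theorem 6, with $\lambda=f(x)/2$ and $a=(f_+(x)-f_-(x))/f(x)$. Thus
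$$\limsup_n\Pr[S_t\varphi_n(x)\le0]\le C\exp\big(-ca^{1+1/D}f(x)^{1/D}(\log T)^{1-1/D}\big)+Cf^*(x)Te^{-T/2},$$
where the constants depend on $D$ and an upper bound for $f(x)$. This tends to zero as $T\to\infty$. The reverse Fatou lemma and (1) give the first claim.

For the rate, multiply by $af(x)$ and use $ae^{-sa^{1+1/D}}\le Cs^{-D/(D+1)}$. The first term becomes at most $Cf(x)^{D/(D+1)}(\log T)^{-(D-1)/(D+1)}$, and the second is exponentially small in $T$. Integrate over the unit cube.

For (c), Hoeffding's inequality gives
$$E\,R(\hat y_{n,\hat t})\le\min_{j\le n}E\,R(\hat y_{n,2^jh^2})+C\sqrt{\log(2n)/n}.$$
Let $n\to\infty$ with $j$ fixed, and then apply (b). ■

The next theorem confirms that consistency comes from the evolution and not from the initial kernel.

**Theorem 8** *Let $f_\pm$ be arbitrary densities.*

*(a) If $nb^D\to0$, then $\hat y_{n,0}(X)$ agrees with the nearest neighbor rule with probability tending to one.*

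*(b) If $t=O(n^{-2/D})$ and the set $\{f_+f_->0,\ f_+\ne f_-\}$ has positive measure, then $\liminf_nE\,R(\hat y_{n,t})>R^*$.*

**Proof** Let $x$ be a Lebesgue point of $f_\pm$ with $f(x)>0$ and $f^*(x)<\infty$. As above, the labeled points $(x_i-x)/h$ converge in total variation on bounded sets to Poisson processes of intensities $f_\pm(x)$.

For (a), let $r_1\le r_2\le\cdots$ be the distances from $x$ to the examples. Both $r_1/h$ and $h/(r_2-r_1)$ are bounded in probability. By (8) and $b/h\to0$,
$$\sum_{i\ge2}e^{-(r_i-r_1)/b}\le e^{-(r_2-r_1)/(2b)}e^{r_1/(4h)}Z\to0$$
in probability. The nearest example therefore determines the sign.

For (b), suppose that $f_+(x)>f_-(x)>0$, the other case being symmetric. Fix a large $K$. With probability bounded away from zero, there is a negative example within $h$ of $x$ and no positive example within $Kh$.

Condition on the examples within $Kh$. For large $n$, the others are independent with density at most $2f$. As in (8), their sum $\sum e^{-|x_i-x|/(2h)}$ has mean at most $Cf^*(x)e^{-K/4}$. For large $K$, it is at most one with conditional probability at least $1/2$.

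In that case $g^+(x)\le e^{-Kh/(2b)}$ and $g^-(x)\ge e^{-h/b}$, so $\varphi_n(x)\le-(K-2)h/4$. For large $K$, (F3) gives $S_t\varphi_n(x)<0$. Apply Fatou's lemma to (1). ■

For example, take $b=(n\log\log n)^{-1/D}$ and continuous class densities. At time zero, the risk tends to the nearest neighbor risk $\int2f_+f_-/f$ (Cover and Hart, 1967; Stone, 1977). At time $t=b^{3/2}$, it tends to $R^*$.

## 4. Multicategory Classification

Suppose that there are $M$ classes with almost everywhere continuous densities, and that $b$ and $t$ satisfy the conditions of Theorem 7(a). The proof of that theorem is pointwise, and it does not require $f_++f_-$ to integrate to one. It therefore applies to any two disjoint groups of classes.

Varshney and Willsky (2010) encode the classes by the signs of $\lceil\log_2M\rceil$ level set functions. Suppose that each function is initialized from its bit of the labels and evolved by (2). At almost every point where that bit has a strictly more probable value, its sign converges in probability to that value. The logarithmic scheme is therefore consistent whenever some class has conditional probability above $1/2$ at almost every point.

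Without this condition, evolve one function for each pair of classes and predict a class with the most wins. Suppose that $k$ classes attain the largest density at $x$. With probability tending to one, each of them wins at least $M-k$ comparisons, and every other class wins at most $M-k-1$. The pairwise scheme is thus consistent with no condition on the conditional probabilities.

## 5. Conclusion

Gradient descent on surface area, with no loss term, turns an overfitted decision boundary into a consistent one in every dimension $D\ge2$. The relevant measure of complexity is the ε-entropy of the set of functions that the evolution can reach. It falls as a power of time. Because the evolution is monotone and treats the two labels alike, this loss of complexity also forces convergence to the correct label.

Three questions remain open. First, the upper limit $t\le b^{1+\gamma}$ comes from Lemma 5. We expect that $t\to0$ suffices, but have not proved it. Second, our initial boundary agrees with the nearest neighbor boundary only asymptotically, and the exact case $b=0$ is not covered. Third, the bound on the excess risk is logarithmic, and we do not know the true rate.

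## References

F. Ancona, P. Cannarsa, and K. T. Nguyen. Quantitative compactness estimates for Hamilton–Jacobi equations. *Archive for Rational Mechanics and Analysis*, 219:793–828, 2016.

A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95:473–480, 1984.

B. Bollobás and O. Riordan. The critical probability for random Voronoi percolation in the plane is 1/2. *Probability Theory and Related Fields*, 136:417–468, 2006.

L. Bungert, T. Laux, and K. Stinson. A mean curvature flow arising in adversarial training. arXiv:2404.14402, 2024.

Y.-G. Chen, Y. Giga, and S. Goto. Uniqueness and existence of viscosity solutions of generalized mean curvature flow equations. *Journal of Differential Geometry*, 33:749–786, 1991.

T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

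M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27:1–67, 1992.

C. De Lellis and F. Golse. A quantitative compactness estimate for scalar conservation laws. *Communications on Pure and Applied Mathematics*, 58:989–998, 2005.

K. Ecker and G. Huisken. Mean curvature evolution of entire graphs. *Annals of Mathematics*, 130:453–471, 1989.

L. C. Evans and J. Spruck. Motion of level sets by mean curvature. I. *Journal of Differential Geometry*, 33:635–681, 1991.

D. Falik and A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combinatorics, Probability and Computing*, 16:693–712, 2007. Numbering as in arXiv:math/0512636.

L. R. Fontes, R. H. Schonmann, and V. Sidoravicius. Stretched exponential fixation in stochastic Ising models at zero temperature. *Communications in Mathematical Physics*, 228:495–518, 2002.

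N. García Trillos and R. Murray. A new analytical approach to consistency and overfitting in regularized empirical risk minimization. *European Journal of Applied Mathematics*, 28:886–921, 2017.

R. Gheissari and A. Sly. Rapid phase ordering of Ising dynamics on $\mathbb Z^2$. arXiv:2605.08052, 2026.

Y. Giga, S. Goto, H. Ishii, and M.-H. Sato. Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains. *Indiana University Mathematics Journal*, 40:443–470, 1991.

M. Hairer, K. Lê, and T. Rosati. The Allen–Cahn equation with generic initial datum. *Probability Theory and Related Fields*, 186:957–998, 2023.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *Proceedings of the 29th Symposium on Foundations of Computer Science*, pages 68–80, 1988.

A. Kontorovich and R. Weiss. A Bayes consistent 1-NN classifier. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*, 2015.

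U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research*, 5:669–695, 2004.

R. Morris. Zero-temperature Glauber dynamics on $\mathbb Z^d$. *Probability Theory and Related Fields*, 149:417–434, 2011.

E. Mossel, J. Neeman, and O. Tamuz. Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems*, 28:408–429, 2014.

S. Osher and J. A. Sethian. Fronts propagating with curvature-dependent speed: Algorithms based on Hamilton–Jacobi formulations. *Journal of Computational Physics*, 79:12–49, 1988.

C. J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5:595–620, 1977.

M. Talagrand. On Russo's approximate zero-one law. *The Annals of Probability*, 22:1576–1587, 1994.

A. Ullrich and T. Laux. Median filter method for mean curvature flow using a random Jacobi algorithm. arXiv:2410.07776, 2024.

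K. R. Varshney and A. S. Willsky. Classification using geometric level sets. *Journal of Machine Learning Research*, 11:491–516, 2010.
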